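# THE UNCORRECTED NEWTON METHOD WITH SLOWLY VANISHING REGULARIZATION FOR MONOTONE COMPLEMENTARITY PROBLEMS WITH LIPSCHITZ JACOBIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globally convergent Newton methods for monotone problems usually add a projection, an extragradient step, an anchor or an acceptance test to the regularized Newton step. We study the iteration with none of these, where the regularization parameter is $c$ times the $t$th power of the current residual. Consider a solvable complementarity problem or variational inequality whose map is monotone on the feasible set and has a locally Lipschitz Jacobian. We prove that for $0\le t\le 2/9$ the whole sequence converges to a solution, provided $c$ exceeds a threshold determined by the starting point and by bounds on the data. For $t<2/9$, every $c>0$ gives local convergence, and finitely many restarts suffice to find a $c$ that works globally. No nonsingularity, error bound or boundedness of the solution set is needed. If an error bound does hold and $t>0$, the convergence is superlinear. The results cover a stabilized SQP method with unit steps for convex programs. With smaller $t$, they extend to Jacobians with Hölder exponent at least $3/4$. Periodic orbits in the plane show that no such threshold for $c$ exists when $t>2/5$, or when the Hölder exponent is below $1/\sqrt3$.

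**Key words.** complementarity problem, variational inequality, regularized Newton method, stabilized SQP, global convergence, superlinear convergence

**AMS subject classifications.** 90C33, 90C30, 65K15

## 1. Introduction.

Let $X\subset\mathbb R^n$ be nonempty, closed and convex. We consider the variational inequality

$$x\in X,\qquad \langle F(x),y-x\rangle\ge0\quad\text{for all }y\in X.\tag{1.1}$$

For $X=\mathbb R^n_+$ this is the nonlinear complementarity problem (NCP). The following assumptions hold throughout.

* $F$ is continuously differentiable near $X$ and monotone on $X$.
* $\nabla F$ is Hölder continuous with exponent $p\in(0,1]$ on bounded subsets of $X$.
* The solution set $S$ is nonempty.

The regularized version of Josephy's method [10] takes as $x^{k+1}$ the solution of (1.1) with $F$ replaced by

$$\varphi_k(x)=F(x^k)+(\nabla F(x^k)+\mu_kI)(x-x^k).\tag{1.2}$$

The customary parameter is a power of a residual $\rho$,

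$$\mu_k=c\,\rho(x^k)^t.\tag{1.3}$$

For equations, this is a form of pseudo-transient continuation [11].

Solodov and Svaiter [15] made this method converge from any starting point, without regularity, and superlinearly under a positive definiteness condition. In their algorithm the Newton point is not the next iterate. It is used, after a linesearch if necessary, to build a separating hyperplane, onto which $x^k$ is projected. Later methods use extragradient steps [14, 1], optimistic corrections [8], or anchoring [9, 17, 2]. Anchoring has led to essentially optimal complexity bounds.

Less is known about (1.2)–(1.3) itself. For convex minimization, Mishchenko [13] and Doikov and Nesterov [3] obtain global rates with $t=1/2$ from the decrease of the objective function. A general monotone problem has no objective function. For generalized equations, the local theory at nonisolated solutions rests on error bounds [5]. The closest result is that of Lee and Wright [12]. They prove local superlinear convergence of (1.2)–(1.3) under a Hölderian error bound whose exponent exceeds $1/(1+p)$, and they allow inexact steps and some nonmonotone maps. For equations, Hundsdorfer [7] studies when linearly implicit steps reduce the distance to a steady state.

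The difficulty can be seen for $p=1$. A step of length $\ell$ gains $\ell^2$ in the squared distance to a solution, while the linearization error can cost a multiple of $\ell^2/\mu_k$ times that distance. Convergence is therefore elementary for a large constant $\mu_k$, and remains so if a safeguard allows only finitely much movement with small $\mu_k$. Rule (1.3) has no such safeguard. Without an error bound, it may take arbitrarily many steps on which the possible cost far exceeds the gain.

We show that monotonicity prevents this cost from accumulating when $t$ is small enough. Define

$$t_-=\frac{2p^3+3p^2-2p-1}{p(2p+1)(p+2)},\qquad t_+=\frac{3p^2-1}{p(3p+2)}.\tag{1.4}$$

For $p=1$ these numbers are $2/9$ and $2/5$. Also, $t_->0$ for $p\ge3/4$, and $t_+<0$ for $p<1/\sqrt3$. Our results are as follows.

* If $0\le t\le t_-$, the whole sequence converges to a solution once $c$ exceeds a threshold. The threshold depends on the initial distance and on bounds for the data, but not on $n$ (Theorem 3.4).
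* If $0\le t<t_-$, the method converges locally around every solution, for every $c>0$ and with no error bound (Theorem 4.1). A restart rule then gives global convergence without knowledge of those bounds (Corollary 4.2).
* If $t>t_+$, both theorems fail as stated, already for planar NCPs (Theorem 5.1).

The range $t_-<t\le t_+$ is left open. Since monotonicity is required only on $X$, the results apply to optimality systems of convex programs with nonlinear constraints (Corollary 4.4).

The main tool is Lemma 3.1. It states that $x\mapsto\langle F(x)-F(z),x-z\rangle$ is nearly convex on any segment where the monotonicity inequality is nearly an equality. Its proof uses two classical ideas. A nonnegative function controls its own derivative, as in Glaeser's inequality [6]. The symmetric part of a Jacobian controls the variation of its skew part, as in Korn's inequality. A different curvature estimate derived from monotonicity, for maps with a Lipschitz second derivative, is used in [2].

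## 2. The algorithm.

Let $N_X$ be the normal cone map of $X$, let $\Pi_X$ be the projection onto $X$, and put $T=F+N_X$. For $x\in X$ define

$$\rho(x)=\operatorname{dist}(0,T(x)),\qquad r(x)=x-\Pi_X(x-F(x)).$$

Both residuals vanish exactly on $S$, and $\|r(x)\|\le\rho(x)\le\|F(x)\|$. For an NCP, $\rho(x)$ is the norm of the vector with components $F_i(x)$ if $x_i>0$ and $\min\{F_i(x),0\}$ if $x_i=0$.

**ALGORITHM 2.1.** Choose $x^0\in X$, $c>0$ and $t\in[0,1]$. For $k=0,1,\dots$, stop if $\rho(x^k)=0$. Otherwise set $\mu_k=c\rho(x^k)^t$ and compute $x^{k+1}\in X$ such that

$$\langle\varphi_k(x^{k+1}),y-x^{k+1}\rangle\ge0\quad\text{for all }y\in X.\tag{2.1}$$

Monotonicity gives

$$\langle\nabla F(x)u,u\rangle\ge0\quad\text{for }x\in X,\ u\in\operatorname{span}(X-X),\tag{2.2}$$

first in the relative interior of $X$ and then everywhere by continuity. Hence $\varphi_k$ is strongly monotone on $X$, and (2.1) has a unique solution. For an NCP, an iteration consists of one linear complementarity problem. We regard termination at a solution as convergence.

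The notation below applies to any sequence satisfying (2.1) with $\mu_k>0$. Put

$$s^k=x^{k+1}-x^k,\qquad e^k=F(x^{k+1})-F(x^k)-\nabla F(x^k)s^k,\qquad v^{k+1}=e^k-\mu_ks^k.$$

Then (2.1) says that $v^{k+1}\in T(x^{k+1})$. Let $v^0$ be the shortest element of $T(x^0)$, and put

$$\ell_k=\|s^k\|,\qquad w_k=\mu_k\ell_k,\qquad \phi_k=\|v^k\|,$$

$$q^k=v^k+\mu_ks^k,\qquad D_k=\langle v^{k+1}-v^k,s^k\rangle\ge0.$$

We say that a convex set $\Omega\subset X$ *has bound* $L\ge1$ if its diameter, the norms of $F$ and $\nabla F$ on it, and the $p$-Hölder constant of $\nabla F$ on it are all at most $L$. If $x^k,x^{k+1}\in\Omega$, then $\|e^k\|\le L\ell_k^{1+p}$. For a given $z\in X$ we write

$$G(x)=\langle F(x)-F(z),x-z\rangle,$$

which is nonnegative on $X$.

**LEMMA 2.2.** *We have*

$$w_k\le\rho(x^k)\le\phi_k,\tag{2.3}$$

$$\phi_{k+1}^2=\phi_k^2+\|e^k\|^2-\|q^k\|^2-2\mu_kD_k.\tag{2.4}$$

*If $z\in S$, then*

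$$\|x^{k+1}-z\|^2+\ell_k^2\le\|x^k-z\|^2+\frac2{\mu_k}\Big(\langle e^k,x^{k+1}-z\rangle-G(x^{k+1})\Big).\tag{2.5}$$

*If in addition $x^k$ and $z$ lie in a set with bound $L$, then*

$$w_k\le\mu_k\|x^k-z\|+L\|x^k-z\|^{1+p}.\tag{2.6}$$

*Proof.* Take $y=x^k$ in (2.1) and use (2.2). For every $v\in T(x^k)$ this gives $\mu_k\ell_k^2\le-\langle F(x^k),s^k\rangle\le-\langle v,s^k\rangle$, which proves (2.3).

To obtain (2.4), expand $\|e^k-\mu_ks^k\|^2-\|q^k-\mu_ks^k\|^2$ and use $v^{k+1}-v^k=e^k-q^k$.

Inequality (2.5) follows from the identity

$$\|x^{k+1}-z\|^2+\ell_k^2=\|x^k-z\|^2+2\langle s^k,x^{k+1}-z\rangle,$$

because $\mu_ks^k=e^k-v^{k+1}$ and $\langle v^{k+1},x^{k+1}-z\rangle\ge G(x^{k+1})$.

Finally, let $e=F(z)-F(x^k)-\nabla F(x^k)(z-x^k)$. Add (2.1) with $y=z$ to $\langle F(z),x^{k+1}-z\rangle\ge0$, and use (2.2). The result is $\langle s^k-e/\mu_k,\ s^k-(z-x^k)\rangle\le0$. Thus $s^k$ lies in the ball whose diameter joins $e/\mu_k$ to $z-x^k$, and (2.6) follows. □

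## 3. Global convergence analysis.

Fix a convex set $\Omega\subset X$ with bound $L$, and a point $z\in\Omega$. In the next two lemmas, $C$ denotes constants that depend only on $L$ and $p$. Put

$$\alpha=\frac p{1+p},\qquad\gamma=\frac p{1+2p},\qquad a=1+\alpha,$$

so that $a\gamma=\alpha$. Consider distinct points $y^-,y^+\in\Omega$, and let

$$\lambda=\|y^+-y^-\|,\qquad u=\frac{y^+-y^-}\lambda,\qquad H=\langle F(y^+)-F(y^-),u\rangle\ge0.$$

**LEMMA 3.1.** *Let $g(\tau)=G(y^-+\tau u)$ for $\tau\in[0,\lambda]$, and let $\bar g=\max g$. Whenever $0\le\tau_1\le\tau_2\le\lambda$,*

$$g'(\tau_1)\le g'(\tau_2)+\eta,\qquad\text{where }\ \eta=CH^\gamma(H+\bar g)^{\alpha\gamma}.\tag{3.1}$$

*Proof.* Write $y_\tau=y^-+\tau u$, $d_\tau=y_\tau-z$ and $J_\tau=\nabla F(y_\tau)$. Put

$$\omega(\tau)=\langle J_\tau d_\tau,u\rangle,\qquad f(\tau)=\langle J_\tau u,d_\tau\rangle+\langle J_\tau d_\tau,u\rangle.$$

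Then

$$g'(\tau)=f(\tau)-\omega(\tau)+\langle F(y_\tau)-F(z),u\rangle,\tag{3.2}$$

and the last term is nondecreasing.

We first bound the increase of $\omega$. For $\theta\in(0,1]$, the points $y_{\tau_i}-\theta d_{\tau_i}$, $i=1,2$, lie in $\Omega$ and differ by $(1-\theta)(\tau_2-\tau_1)u$. Monotonicity and Taylor's formula give

$$0\le\langle F(y_{\tau_2}-\theta d_{\tau_2})-F(y_{\tau_1}-\theta d_{\tau_1}),u\rangle\le H-\theta\big(\omega(\tau_2)-\omega(\tau_1)\big)+C\theta^{1+p}.$$

Take $\theta=\min\{1,H^{1/(1+p)}\}$, or let $\theta\to0$ if $H=0$. Since $H\le2L$, we obtain

$$\omega(\tau_2)-\omega(\tau_1)\le CH^\alpha.\tag{3.3}$$

Next we bound the oscillation $\beta=\max f-\min f$. For $\theta\in(0,1]$, monotonicity gives

$$\bar g\ge\langle F(y_\tau)-F(y_\tau-\theta d_\tau),d_\tau\rangle\ge\theta\langle J_\tau d_\tau,d_\tau\rangle-C\theta^{1+p}.$$

Choosing $\theta$ in the same way yields $\langle J_\tau d_\tau,d_\tau\rangle\le C\bar g^\alpha$. By (2.2), the Cauchy–Schwarz inequality applies to the symmetric part of $J_\tau$. Hence

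$$\int_0^\lambda f^2\,d\tau\le C\bar g^\alpha\int_0^\lambda\langle J_\tau u,u\rangle\,d\tau=C\bar g^\alpha H.$$

The function $f$ has a $p$-Hölder constant $M$ that depends only on $L$. In particular, $\beta\le M\lambda^p$. Since $\max|f|\ge\beta/2$, we have $|f|\ge\beta/4$ on a subinterval of length $(\beta/(4M))^{1/p}$. Therefore $\beta^{2+1/p}\le C\bar g^\alpha H$, that is, $\beta\le CH^\gamma\bar g^{\alpha\gamma}$. Combining this with (3.2), (3.3) and $\alpha=\gamma+\alpha\gamma$ proves (3.1). □

Denote the Taylor remainder of $G$ by

$$\mathcal R(x',x'')=G(x'')-G(x')-\langle\nabla G(x'),x''-x'\rangle.$$

**LEMMA 3.2.** *Let $N\ge1$. Suppose that $y^-,x',x'',y^+$ lie on a segment in this order, and that*

$$\min\{\|x'-y^-\|,\|y^+-x''\|\}\ge N\|x''-x'\|>0.$$

*Then for every $\sigma>0$,*

$$\mathcal R(x',x'')\le\frac2N\big(G(y^-)+G(y^+)\big)+\sigma\lambda+C_N\Big(1+\big(\lambda/\sigma^{1/p}\big)^a\Big)H,$$

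*where $C_N$ depends only on $L$, $p$ and $N$.*

*Proof.* Let $\tau_1<\tau_2$ be the parameters of $x'$ and $x''$, and put $\Gamma=g(0)+g(\lambda)$. Averaging (3.1) and using $g\ge0$, we get

$$g'(\tau_1)\ge-\frac{g(0)}{\tau_1}-\eta,\qquad g'(\tau)\le\frac{g(\lambda)}{\lambda-\tau_2}+\eta\quad(\tau\le\tau_2).$$

Integrating $g'(\tau)-g'(\tau_1)$ over $[\tau_1,\tau_2]$ gives

$$\mathcal R(x',x'')\le\Gamma/N+2\lambda\eta.\tag{3.4}$$

By (3.1), the mean of $g'$ on $[0,\tau]$ exceeds its mean on $[\tau,\lambda]$ by at most $\eta$. Consequently $\bar g\le\Gamma+\lambda\eta$.

The exponents $\gamma$, $\alpha\gamma$ and $1-\alpha$ sum to one. Young's inequality therefore gives

$$\begin{aligned}\lambda\eta&=C\big[(\lambda/\sigma^{1/p})^aH\big]^\gamma(H+\bar g)^{\alpha\gamma}(\sigma\lambda)^{1-\alpha}\\&\le\frac{H+\bar g}{4N}+\frac{\sigma\lambda}4+C_N(\lambda/\sigma^{1/p})^aH.\end{aligned}$$

Insert $\bar g\le\Gamma+\lambda\eta$, absorb $\lambda\eta/(4N)$ on the left, and substitute into (3.4). □

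For the rest of this section let $0\le t\le t_-$. The definitions (1.4) are equivalent to

$$1-t_-=\frac{2+a/p}{1+a+2p},\qquad1-t_+=\frac{a/p}{1+a}.$$

From $1-t_-=(2p^2+4p+1)/(p(2p+1)(p+2))$ one checks that

$$(1+p)(1-t_-)>1,\qquad(2+p)(1-t_-)>1/p.\tag{3.5}$$

We allow any parameters that satisfy, for a fixed $B\ge1$,

$$c\,w_k^t\le\mu_k\le Bc\,\phi_k^t.\tag{3.6}$$

By (2.3), Algorithm 2.1 satisfies (3.6) with $B=1$. The left inequality implies

$$\ell_k\le w_k^{1-t}/c\le\phi_k^{1-t}/c.\tag{3.7}$$

The accumulated linearization errors will be bounded by the potential

$$P_k=c^{-1-a}\phi_k^{\,b},\qquad b=(1+a)(1-t)-a/p=(1+a)(t_+-t).$$

Clearly $b\le1$. Moreover,

$$b+2p(1-t)-2=(1+a+2p)(t_--t)\ge0.\tag{3.8}$$

This shows that $b>0$ unless $(p,t)=(1,0)$, and in that case $b=1$.

**PROPOSITION 3.3.** *There are $\varepsilon_0\in(0,1]$ and $A>0$, depending only on $L,p,t,B$, with the following property. Let $z\in S\cap\Omega$ and $x^0,\dots,x^K\in\Omega$. Suppose that for each $k<K$ we have $x^k\notin S$, (2.1), (3.6), and*

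$$\phi_k^{\,t_--t}\le\varepsilon_0c.\tag{3.9}$$

*Then*

$$\|x^K-z\|^2+P_K+\frac12\sum_{k<K}\ell_k^2\le\|x^0-z\|^2+AP_0.\tag{3.10}$$

*This holds for any choice of $v^0\in T(x^0)$, so the estimate may be started at any index.*

*Proof.* Constants $C$ may now depend on $L,p,t,B$, but not on $\varepsilon_0$. Put

$$\Sigma=\sum_{k<K}\ell_k^2,\qquad E_k=\frac{\langle e^k,x^{k+1}-z\rangle}{\mu_k},\qquad Z_k=\frac{G(x^{k+1})}{\mu_k}\ge0.$$

In view of (2.5), we have to bound $\sum(E_k-Z_k)$.

*Step 1: the potential.* Let

$$\delta_k=\big(\|e^k\|^2+\|q^k\|^2+2\mu_kD_k\big)/\phi_k^2.$$

By (2.4), $\phi_{k+1}^2/\phi_k^2=1-\delta_k+2\|e^k\|^2/\phi_k^2$, and this ratio differs from $1$ by at most $\delta_k$. Since $|y^{b/2}-1|\le|y-1|$ for $y\ge0$,

$$|P_{k+1}-P_k|\le P_k\delta_k.\tag{3.11}$$

By (3.7)–(3.9),

$$P_k\frac{\|e^k\|^2}{\phi_k^2}\le L^2\ell_k^2\big(\phi_k^{\,t_--t}/c\big)^{1+a+2p}\le L^2\varepsilon_0\ell_k^2.$$

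Concavity of $y\mapsto y^{b/2}$ now gives $P_{k+1}\le P_k-\frac b2P_k\delta_k+L^2\varepsilon_0\ell_k^2$. With $Q=P_0+L^2\varepsilon_0\Sigma$, it follows that

$$\max_{k\le K}P_k\le Q,\qquad\sum_{k<K}P_k\delta_k\le2Q/b.\tag{3.12}$$

*Step 2: a bound valid for every step.* Let $\xi_k=\ell_k/w_k^{1/p}$. By the Hölder bound on $e^k$ and by (3.7),

$$E_k\le L^2\ell_k^2\xi_k^p,\qquad\ell_k\xi_k^a\le c^{-1-a}w_k^b\le P_k.\tag{3.13}$$

If $L^2\xi_k^p\le1/8$, then $E_k\le\ell_k^2/8$. Otherwise $\xi_k$ is bounded below by a positive constant. Since $\ell_k\le L$ and $p\le a$, (3.13) then gives $E_k\le CP_k$. In both cases,

$$E_k\le\ell_k^2/8+CP_k.\tag{3.14}$$

*Step 3: windows.* Fix $m=\lceil16B^2\rceil$, and let $W_k=\{k-m-1,\dots,k+m\}$. Suppose that $W_k\subset\{0,\dots,K-1\}$, and put $\Lambda_k=\sum_{j\in W_k}P_j\delta_j$. We claim that

$$E_k\le\tfrac12(Z_{k-m-1}+Z_{k+m})+\ell_k^2/8+C\Lambda_k.\tag{3.15}$$

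Let $\bar\delta\in(0,1/2]$ be a small constant depending only on $L,p,t,B$. Step 2 proves (3.15) if $L^2\xi_k^p\le1/8$ or if $\Lambda_k>\bar\delta P_k$. We may therefore assume that

$$L^2\xi_k^p>1/8,\qquad\Delta:=\Lambda_k/P_k\le\bar\delta.$$

By (3.11), $|P_j-P_k|\le\Delta P_k$ for $j\in W_k$. Hence $\sum_{j\in W_k}\delta_j\le2\Delta$. Also $|w_j-\phi_j|\le\|q^j\|\le\phi_j\sqrt{2\Delta}$. For small $\bar\delta$, all the numbers $\phi_j$ and $w_j$ with $j\in W_k$ thus lie in $[\frac34\phi_k,\frac32\phi_k]$. By (3.6),

$$\mu_i\le2B\mu_j\qquad(i,j\in W_k).\tag{3.16}$$

The vectors $v^{j+1}-v^j=e^j-q^j$ and $v^j+\mu_js^j=q^j$ have norm at most $C\phi_k\sqrt\Delta$. Consequently

$$\|\mu_is^i-\mu_js^j\|\le C\phi_k\sqrt\Delta\qquad(i,j\in W_k).\tag{3.17}$$

This says that the iterates in the window are nearly collinear. Put $y^-=x^{k-m}$ and $y^+=x^{k+m+1}$, and define

$$\theta_j=\mu_j^{-1}\Big/\sum_{i=k-m}^{k+m}\mu_i^{-1}\qquad(k-m\le j\le k+m).$$

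By (3.16), $2\le1/\theta_j\le C$. Dividing (3.17) by $\mu_i$ and summing over $i$ gives

$$\|y^+-y^--s^j/\theta_j\|\le C\ell_k\sqrt\Delta.\tag{3.18}$$

In particular, $\ell_k\le\lambda=\|y^+-y^-\|\le C\ell_k$ for small $\bar\delta$. Define two points of the segment $[y^-,y^+]$ by

$$x'=y^-+\Big(\sum_{j=k-m}^{k-1}\theta_j\Big)(y^+-y^-),\qquad x''=x'+\theta_k(y^+-y^-).$$

By (3.16), they satisfy the hypothesis of Lemma 3.2 with $N=m/(2B)$. By (3.18),

$$\|x'-x^k\|+\|x''-x^{k+1}\|\le C\ell_k\sqrt\Delta.\tag{3.19}$$

The quantity $H$ of this segment is small. Indeed, $D_j\le\phi_j^2\delta_j/(2\mu_j)\le C\phi_k\ell_k\Delta$. Monotonicity of $N_X$ and (3.18) then give

$$\lambda H\le\sum_{j=k-m}^{k+m}\langle v^{j+1}-v^j,y^+-y^-\rangle\le\sum_{j=k-m}^{k+m}\frac{D_j}{\theta_j}+C\phi_k\ell_k\Delta\le C\phi_k\ell_k\Delta.$$

Hence $H/\mu_k\le C\ell_k\Delta$.

*Step 4: proof of the claim.* Apply Lemma 3.2 with $\sigma=w_k\ell_k/(16\lambda)$. Then $\lambda/\sigma^{1/p}\le C\xi_k$, and $\xi_k$ is bounded below. Using (3.16) and $4B/N\le1/2$, we obtain

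$$\frac{\mathcal R(x',x'')}{\mu_k}\le\tfrac12(Z_{k-m-1}+Z_{k+m})+\frac{\ell_k^2}{16}+C\ell_k\xi_k^a\Delta.\tag{3.20}$$

By (3.13), the last term is at most $C\Lambda_k$.

We now pass from the segment to the actual step. Direct expansion and (2.2) give

$$\mathcal R(x^k,x^{k+1})=\mu_kE_k+\langle\nabla F(x^k)s^k,s^k\rangle\ge\mu_kE_k.$$

Subtract from $G$ its linearization at $x^k$. This leaves $\mathcal R$ unchanged, and the new gradient has norm at most $C\|x-x^k\|^p$ at $x\in\Omega$. Hence (3.19) implies

$$|\mathcal R(x^k,x^{k+1})-\mathcal R(x',x'')|\le C\ell_k^{1+p}\Delta^{p/2}.$$

By Young's inequality,

$$E_k-\frac{\mathcal R(x',x'')}{\mu_k}\le C\ell_k^2(\xi_k^2\Delta)^{p/2}\le\frac{\ell_k^2}{16}+C\ell_k^2\xi_k^2\Delta.\tag{3.21}$$

By (3.7) and (3.9), $\ell_k\le\phi_k^{1-t_-}$. Also $\phi_k\le2w_k\le2L$. Therefore (3.5) gives

$$(\ell_k\xi_k^{2-a})^{1+p}=\ell_k^{2+p}/w_k^{1/p}\le C.$$

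So the last term of (3.21) is at most $C\ell_k\xi_k^a\Delta\le C\Lambda_k$. Adding (3.20) and (3.21) proves (3.15).

*Step 5: summation.* At most $2m+1$ indices lack a complete window, and for these we use (3.14). Each $P_j\delta_j$ occurs in at most $2m+2$ of the sums $\Lambda_k$. By (3.12),

$$\sum_{k<K}(E_k-Z_k)\le\Sigma/8+CQ.$$

Sum (2.5) and add the inequality $P_K\le Q$. This gives

$$\|x^K-z\|^2+P_K+\tfrac34\Sigma\le\|x^0-z\|^2+A(P_0+L^2\varepsilon_0\Sigma),$$

where $A$ depends only on $L,p,t,B$. Choosing $\varepsilon_0$ so that $AL^2\varepsilon_0\le1/4$ proves (3.10). □

We can now prove the main result.

**THEOREM 3.4.** *Let $0\le t\le t_-$, $\bar x\in S$ and $\|x^0-\bar x\|\le R$. Suppose that $\Omega=\{x\in X:\|x-\bar x\|\le R+2\}$ has bound $L$. There is $c_0$, depending only on $L,p,t$, such that for every $c\ge c_0$ the sequence generated by Algorithm 2.1 converges to a solution of (1.1). Moreover,*

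$$\|x^k-\bar x\|^2+\frac12\sum_{j<k}\ell_j^2\le R^2+1\quad\text{for all }k,\tag{3.22}$$

*and $\sum_k\rho(x^k)^{2-2t}<\infty$.*

*Proof.* Take $\varepsilon_0$ and $A$ from Proposition 3.3 with $B=1$. Choose $c_0\ge L$ such that

$$(2L)^{t_--t}\le\varepsilon_0c_0,\qquad Ac_0^{-1-a}(2L)^b\le1.$$

Suppose that (3.22) holds up to the index $k$. For $j\le k$ we have $w_j\le\|F(x^j)\|\le L$, so $\ell_j\le1$ by (3.7). Hence $x^{j+1}\in\Omega$ and

$$\phi_{j+1}\le w_j+L\ell_j^{1+p}\le2L.\tag{3.23}$$

Also $\phi_0\le L$. Thus (3.9) holds and $AP_0\le1$. Proposition 3.3 gives (3.22) for $k+1$.

If the sequence is infinite, then $\ell_k\to0$. Since $\mu_k\le cL$, (3.23) gives $\phi_k\to0$. The graph of $T$ is closed, so some subsequence $\{x^{k_i}\}$ converges to a point $z\in S\cap\Omega$. Starting Proposition 3.3 at $k_i$, we obtain

$$\sup_{K\ge k_i}\|x^K-z\|^2\le\|x^{k_i}-z\|^2+AP_{k_i}\longrightarrow0.$$

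Hence $x^k\to z$.

Finally, (3.5), (3.7) and (3.23) give $\phi_{k+1}\le Cw_k\le Cc\,\phi_k^t\ell_k$. By the weighted arithmetic–geometric mean inequality,

$$\phi_{k+1}^{1-t}\le t\,\phi_k^{1-t}+(1-t)Cc\,\ell_k.$$

Since $t<1$ and $\{\ell_k\}$ is square summable, so is $\{\phi_k^{1-t}\}$. □

## 4. Local convergence analysis.

For $t<t_-$, condition (3.9) holds automatically when the residual is small. This removes the restriction on $c$ near a solution. It also lets us treat the natural residual $r$, which is the one used in [15] and [12].

**THEOREM 4.1.** *Let $0\le t<t_-$, $c>0$ and $\bar x\in S$. Suppose that $\Omega=\{x\in X:\|x-\bar x\|\le2\}$ has bound $L$. There is $\varepsilon>0$, depending only on $L,p,t,c$, such that Algorithm 2.1 converges to a solution whenever $\|x^0-\bar x\|\le\varepsilon$. The same holds with $\mu_k=c\|r(x^k)\|^t$.*

*Proof.* For both rules, $\mu_k\le cL$ while $x^k\in\Omega$. We use the following standard bound [4, Theorem 2.3.3]. Let $\varphi$ be $\mu$-strongly monotone and $M$-Lipschitz on $X$, and let $\hat x$ solve its variational inequality. Then

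$$\mu\|x-\hat x\|\le(1+M)\|x-\Pi_X(x-\varphi(x))\|\qquad(x\in X).$$

For $\varphi=\varphi_k$ and $x=x^k$, this gives $w_k\le(1+L+cL)\|r(x^k)\|$. Hence both rules satisfy (3.6) with $B=(1+L+cL)^t$ and with $c'=c/B$ in place of $c$. We use $c'$ in the definition of $P_k$.

Choose $\bar\phi>0$ so small that

$$\bar\phi^{\,t_--t}\le\varepsilon_0c',\qquad\bar\phi^{1-t}\le c',\qquad\bar P:=(c')^{-1-a}\bar\phi^{\,b}\le1.$$

By (2.6) and (3.7), $w_0$ and $\ell_0$ tend to zero with $\|x^0-\bar x\|$, at a rate that depends only on $L,p,t,c$. So does $\phi_1\le w_0+L\ell_0^{1+p}$. We can therefore choose $\varepsilon$ such that $\|x^1-\bar x\|^2+AP_1\le\bar P$ and $\phi_1\le\bar\phi$.

Suppose that $\|x^j-\bar x\|\le1$ and $\phi_j\le\bar\phi$ for $1\le j\le k$. Then $\ell_k\le1$, so $x^{k+1}\in\Omega$. Proposition 3.3, started at the index $1$, gives

$$\|x^{k+1}-\bar x\|^2+P_{k+1}+\frac12\sum_{j=1}^k\ell_j^2\le\bar P.$$

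Both bounds thus persist, and $\sum\ell_j^2<\infty$. Convergence follows as in Theorem 3.4. □

The two theorems together remove the need to know $c_0$.

**COROLLARY 4.2.** *Let $0\le t<t_-$, and start Algorithm 2.1 with any $x^0\in X$ and any $c>0$. Whenever*

$$\|x^k-x^0\|^2+\sum_{j<k}\ell_j^2>c,$$

*double $c$ and begin a new run from $x^0$. Then only finitely many restarts occur, and the last run converges to a solution.*

*Proof.* For $c\ge c_0$, (3.22) bounds the left-hand side by $(2R+1)^2+2(R^2+1)$. Hence there is a last run. Its iterates are bounded and its steps tend to zero. It follows that $\{\mu_k\}$ is bounded and $\phi_k\to0$, so the run has an accumulation point in $S$. Since $x^{k+1}$ depends only on $x^k$, Theorem 4.1 applies from any iterate close enough to that point. □

Superlinear convergence under an error bound is known for this type of iteration [5, 12]. We include the short argument for our residual. The error bound holds, in particular, if $\nabla F(\bar x)$ is positive definite, as assumed in [15].

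**THEOREM 4.3.** *Let $0<t\le t_-$. Suppose that an infinite sequence generated by either rule of Theorem 4.1 converges to $\bar x\in S$, and that $\operatorname{dist}(x,S)\le\kappa\|r(x)\|$ for $x\in X$ near $\bar x$. Then the convergence is Q-superlinear, and $\phi_{k+1}=O(\phi_k^{1+t})$.*

*Proof.* Let $d_k=\operatorname{dist}(x^k,S)$. For large $k$ we have $\mu_k\ge c(d_k/\kappa)^t$, and $t<p$ by (3.5). Hence (2.6) gives $\ell_k=O(d_k)$, and

$$d_{k+1}/\kappa\le\phi_{k+1}=O\big((\mu_k+d_k^p)d_k\big).$$

Since $\{\mu_k\}$ is bounded, $\phi_k\to0$. Thus $\mu_k\le c\phi_k^t\to0$. This proves $\phi_{k+1}=O(\phi_k^{1+t})$ and $d_{k+1}=o(d_k)$. Finally,

$$\|x^{k+1}-\bar x\|\le\sum_{j>k}\ell_j=O(d_{k+1})=o(\|x^k-\bar x\|).\qquad\square$$

As an application, consider minimizing $f(u)$ subject to $g_i(u)\le0$, $i=1,\dots,m$. Let $\mathcal L(u,y)=f(u)+\langle y,g(u)\rangle$. The Karush–Kuhn–Tucker (KKT) system is (1.1) with

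$$x=(u,y),\qquad X=\{(u,y):y\ge0\},\qquad F(x)=\big(\nabla_u\mathcal L(u,y),-g(u)\big).$$

For convex data, $F$ is monotone on $X$, though in general not outside it. Step (2.1) sets $x^{k+1}=(u^k+d,y)$, where $(d,y)$ is the saddle point, over all $d$ and $y\ge0$, of

$$\langle\nabla f(u^k),d\rangle+\tfrac12\big\langle(\nabla^2_{uu}\mathcal L(u^k,y^k)+\mu_kI)d,d\big\rangle+\langle y,g(u^k)+g'(u^k)d\rangle-\tfrac{\mu_k}2\|y-y^k\|^2.$$

This is Wright's stabilized SQP subproblem [16] with a primal proximal term. Taking $p=1$ in the preceding results gives the following.

**COROLLARY 4.4.** *Let $f$ and the $g_i$ be convex with locally Lipschitz Hessians, and suppose that a KKT point exists. Let $0<t<2/9$. From any $(u^0,y^0)$ with $y^0\ge0$, the stabilized SQP method above, with unit steps and $\mu_k=c\rho(x^k)^t$, converges to a KKT point for all sufficiently large $c$. With the restarts of Corollary 4.2, it does so for every initial $c>0$.*

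## 5. Periodic orbits.

Some restriction on $t$ and $p$ is necessary. In the example below, small perturbations alter the Jacobian at the iterates and push each step outward. Two convex potentials restore monotonicity, and their inward force is too weak to cancel that push.

**THEOREM 5.1.** *Let $p\in(0,1]$, $t\in[0,1]$ with $t>t_+$, $c>0$ and $R\in(0,1]$. There is a strongly monotone $C^\infty$ map $F:\mathbb R^2\to\mathbb R^2$ with the following properties.*

1. *$F$ vanishes at $\bar x=(2,2)$. Both $\|\nabla F\|$ and the $p$-Hölder constant of $\nabla F$ are at most $1$.*
2. *For the NCP defined by $F$, Algorithm 2.1 has a periodic orbit on the circle $\|x-\bar x\|=R$, with either residual.*

*In particular, for such $t$ there is no threshold $c_0(L,p,t)$ as in Theorem 3.4, and no radius $\varepsilon(L,p,t,c)$ as in Theorem 4.1.*

*Proof.* It suffices to treat $X=\mathbb R^2$, $\bar x=0$ and $R=1$, with both bounds in property 1 replaced by a constant $C_0$ independent of $c$. Indeed, passing to $C_0^{-1}R^{1+p}F((x-\bar x)/R)$ only multiplies $c$ by a fixed factor. The translated orbit lies inside the orthant, and both residuals equal $\|F\|$ on it.

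*Parameters.* Let $\nu=1+1/p$. Since $p<1/(1-t_+)<2p+1$, we can choose $\kappa_1$ with

$$\frac1{1-t_+}<\kappa_1<2p+1,\qquad\kappa_1(1-t)<1.$$

The first two inequalities allow us to choose $\kappa_2$ with

$$\kappa_1-1<\frac{\kappa_1+1}\nu<\kappa_2<\min\{\kappa_1,\ \nu\kappa_1-2\}.$$

For a large integer $N$, put

$$\vartheta=2\pi/N,\qquad\beta=\vartheta^{\kappa_1},\qquad K=\vartheta^{\kappa_2},\qquad h=\beta^{1/p},\qquad\hat h=K^{1/p}.$$

Writing $\ll$ for $o(\cdot)$ as $N\to\infty$, we have

$$K\vartheta\ll\beta\ll K,\qquad K\hat h\ll\beta\vartheta,\qquad\beta h\ll K\vartheta^2,\qquad h\log N\ll\vartheta,\qquad\beta^t\ll\beta/\vartheta.\tag{5.1}$$

*The map.* Identify $\mathbb R^2$ with $\mathbb C$, and let $z_j=e^{ij\vartheta}$ for $0\le j<N$. Fix a smooth real function $\zeta$, supported in the unit disc, with $\zeta(x)=-\operatorname{Im}x$ near $0$. Fix a smooth convex function $\chi$ on $\mathbb R$ such that $\chi=0$ on $(-\infty,-2]$, $\chi''=1$ on $[-1,1]$, and $\chi''=0$ on $[2,\infty)$. With a constant $M$ to be chosen, define

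$$F_1(x)=\beta h\sum_j\zeta\big(\bar z_j(x-z_j)/h\big)z_j,\qquad F_2(x)=K\hat h^2\,\nabla\Big[\chi\big((|x|-1)/\hat h\big)\Big],$$

$$F_3(x)=\frac{M\beta^2h}K\,\nabla\sum_j\sqrt{h^2+|x-z_j|^2}.$$

The sum $F_0=F_1+F_2+F_3$ is smooth and commutes with rotation by $\vartheta$.

The maps $F_2$ and $F_3$ are gradients of convex functions, and $F_1$ is supported in the disjoint discs $|x-z_j|\le h$. Let $x$ lie in such a disc, let $u$ be a unit vector, and put $\tau=|\langle x/|x|,u\rangle|$. Then

$$\langle\nabla F_0(x)u,u\rangle\ge-C\beta(\tau+2h)+K\tau^2+\frac{M\beta^2}{3K},$$

where $C$ depends only on $\zeta$. Since $h\le\beta/K$, the right-hand side is nonnegative for a suitable $M$ that depends only on $\zeta$. Thus $F_0$ is monotone.

Uniformly in $x$, (5.1) gives

$$\sum_j(h^2+|x-z_j|^2)^{-1/2}=O(h^{-1}+\vartheta^{-1}\log N)=O(h^{-1}),\qquad\sum_j(h^2+|x-z_j|^2)^{-1}=O(h^{-2}).$$

Hence $\nabla F_3=O(\beta^2/K)$ and $\nabla^2F_3=O(\beta^2/(Kh))$. The first and second derivatives of $F_1+F_3$ are therefore $O(h^p)$ and $O(h^{p-1})$. Those of $F_2$ are $O(\hat h^p)$ and $O(\hat h^{p-1})$. It follows that $\nabla F_0$ and its $p$-Hölder constant are bounded independently of large $N$.

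*The orbit.* Let $s=z_1-1$. We have $F_1(1)=0$ and $\nabla F_1(1)s=-\beta\sin\vartheta$. The other contributions are

$$F_2(1)=O(K\hat h),\qquad\nabla F_2(1)s=O(K\vartheta^2+K\hat h\vartheta),$$

$$F_3(1)=O\big(\beta^2h/(K\vartheta)\big),\qquad\nabla F_3(1)s=O(\beta^2\vartheta/K).$$

All four are $o(\beta\vartheta)$ by (5.1). Thus the complex number

$$V:=-F_0(1)-\nabla F_0(1)s$$

satisfies $V=\beta\vartheta(1+o(1))$. For $\mu\in[0,\beta/\vartheta]$, put

$$F^\mu(x)=F_0(x)+\omega_\mu x,\qquad\omega_\mu=(V-\mu s)\bar z_1.$$

By construction,

$$F^\mu(1)+(\nabla F^\mu(1)+\mu I)s=0.\tag{5.2}$$

Moreover, $|\omega_\mu|=O(\beta)$, and for large $N$,

$$\operatorname{Re}\omega_\mu=\beta\vartheta(1+o(1))-\mu(1-\cos\vartheta)>0.$$

So $F^\mu$ is strongly monotone. By rotational symmetry, its unique zero is the origin.

The continuous function $\mu\mapsto\mu-c|F^\mu(1)|^t$ is negative at $0$. For large $N$ it is positive at $\beta/\vartheta$, because $|F^\mu(1)|=O(\beta)$ and $\beta^t\ll\beta/\vartheta$. Take a zero $\mu$ of this function, and set $F=F^\mu$. By (5.2), Algorithm 2.1 maps $z_0$ to $z_1$. By symmetry, it cycles through all the points $z_j$. □

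## 6. Concluding remarks.

For monotone problems with a locally Lipschitz Jacobian, the linesearch and the projection of [15] can both be omitted when $0<t\le2/9$ and $c$ is large enough. The whole sequence still converges without regularity, and it converges superlinearly under an error bound. The price is a smoothness assumption in the global theorem, a condition on $c$ or a restart rule, and a small guaranteed local order. We have also assumed exact subproblem solutions, and the rate in Theorem 3.4 does not compete with those of accelerated methods.

Theorem 5.1 shows that the correction cannot be omitted in general. We have not determined the critical values. For $p=1$ the critical exponent $t$ lies between $2/9$ and $2/5$, and the critical Hölder exponent lies between $1/\sqrt3$ and $3/4$. The exponent $b$ of our potential vanishes exactly at $t=t_+$, where the periodic orbits begin. The stronger restriction $t\le t_-$ comes mainly from Step 1 of Proposition 3.3, where the possible growth of the residual is estimated by $\|e^k\|^2$ alone.
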